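# The worst-case number of cutting planes for low dimensional k-means clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-means problem for $n$ points in $\mathbb R^d$ can be solved globally by cutting planes in the space of cluster sums and cluster sizes. Ryner, Kronqvist and Karlsson proposed such an algorithm and proved that its optimality gap tends to zero, without giving a rate. In this paper we determine the rate for all fixed $k\ge2$ and $d\ge1$. Let the gap $\epsilon$ be small and measured relative to the optimal between-cluster sum of squares. For $\epsilon^{-8k}\le n\le\exp(\epsilon^{-1/(3k)})$, the worst-case number of iterations is $\Theta\big((\epsilon^{-d/2}\log n)^{k-1}\big)$.

We also show how much acceleration is possible. For $n\ge\epsilon^{-8k}$, any polyhedral branching scheme in this space may need that many extreme points, counted with multiplicity. For $k\le2^{\lfloor d/2\rfloor}+1$ and $n\ge\epsilon^{-3/2}$, there are data sets that without branching need $\Omega(\epsilon^{-(k-1)d/2})$ valid cuts, however these are chosen. All bounds are unconditional.

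## 1 Introduction

### 1.1 Background

Given points $x_1,\dots,x_n\in\mathbb R^d$, the k-means problem asks for centers $Y=(y_1,\dots,y_k)$ that minimize
$$\Phi(Y)=\sum_{i=1}^n\min_j\|x_i-y_j\|^2.\tag{1}$$
Local methods give no certificate of optimality. Ryner, Kronqvist and Karlsson [1] obtain one from the fact that the cost of a partition is a concave function of the sums and sizes of its clusters. These variables range over a polytope of dimension at most $D=(k-1)(d+1)$. Their algorithm minimizes the cost over an outer approximation of the polytope, adds the supporting hyperplane normal to the gradient at the minimizer, and repeats.

They prove that the gap tends to zero, propose additional cuts, symmetry breaking and branching, and name better polytope approximations as a direction for further work. This leaves two questions. How many iterations does the algorithm need, and how much can a better approximation save?

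### 1.2 Contributions

Throughout, $k\ge2$ and $d\ge1$ are fixed, and implicit constants depend only on them. The gap $\epsilon\le1$ is measured relative to the optimal between-cluster sum of squares. In the lower bounds, $\epsilon$ is sufficiently small.

- We prove that on every data set the algorithm stops after $O\big((\epsilon^{-d/2}\log n)^{k-1}+\log^kn\big)$ iterations (Theorem 3.2).
- We give an explicit data set on which this is attained up to a constant factor, for $\epsilon^{-8k}\le n\le\exp(\epsilon^{-1/(3k)})$ (Theorem 4.3).
- For $n\ge\epsilon^{-8k}$, we show that on this data set every polyhedral branching scheme needs $\Omega\big((\epsilon^{-d/2}\log n)^{k-1}\big)$ extreme points, counted with multiplicity (Theorem 5.1).
- For $k\le2^{\lfloor d/2\rfloor}+1$ and $n\ge\epsilon^{-3/2}$, we construct data on which every outer approximation certifying the gap has $\Omega(\epsilon^{-(k-1)d/2})$ inequalities (Theorem 5.3). In this range, other cuts improve the worst case by at most a power of $\log n$.
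- We show that the last bound cannot hold for all $k$ and $d$. On the line, $O(\epsilon^{-1/2}\log n)$ cuts suffice for every fixed $k$ (Proposition 5.4).

### 1.3 Related work

The algorithm of [1] descends from a method for the Gromov–Wasserstein problem [2]. Its convergence proof is a packing argument, which yields $O(\epsilon^{-D})$ iterations with a constant depending on the data. For Gromov–Wasserstein problems, Soubrier et al. [3] obtain a rate by replacing the gradient directions with a rule that approximates the whole feasible set. Approximating a general convex body takes $O(\epsilon^{-(D-1)/2})$ facets by Dudley's theorem [4]. Our exponent is smaller by $(k-2)/2$, and it holds for the original gradient cuts.

Inaba, Katoh and Imai [5] solve k-means exactly in $O(n^{kd+1})$ operations. Bai, Fomin and Xu [6] exclude time $f(k,d)n^{o(kd)}$ for $d\ge3$ under a hardness assumption for Multicolored Clique; see also [7]. These results apply to all algorithms, but they are conditional and leave the constant in the exponent open. Our bounds concern the relaxations of [1] and give the exact exponent.

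Several of our tools have precedents. Counting iterates level by level is standard in Lipschitz optimization [8], and the scale dependent packing in Section 3 is related to the exponential grids of [9]. Our first example has Pareto tails of index 2. Blanchard, Jaffe and Zhivotovskiy [10] use such tails to show statistical inconsistency of k-means, and their calculations for $k=2$, $d=1$ exhibit an objective that flattens as one center moves outwards. Counting exterior points that no single cut can remove together resembles the hiding sets of [11]. Lemma 5.2 adapts Zakharov's doubling construction for acute sets [12].

### 1.4 Introduction to the proofs and structure of the paper

Section 2 recalls the algorithm. Each cut is determined by $k$ centers and keeps later iterates away from them, which suggests the exponent $kd/2$. In Section 3 we remove $d$ of the $kd$ degrees of freedom: in a near optimal solution, the center of a large cluster is almost determined by the other centers.

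In Section 4 we show that the other $k-1$ centers can all move freely. The example rests on the identity $\|(\sqrt{m_1},\dots,\sqrt{m_d})\|^2=m_1+\dots+m_d$, used at $k-1$ widely separated scales. In Section 5 we treat branching and arbitrary cuts. Arbitrary cuts can handle separated clusters one at a time, so they require a second example in which the clusters compete for points.

## 2 Problem formulation and the algorithm

### 2.1 The low dimensional problem

Let $n\ge k$. Data points may repeat. We translate them so that $\sum_ix_i=0$, and assume that they are not all zero. A partition into $k$ nonempty clusters is represented by $Z=(z_j,n_j)_{j=1}^k$, where $z_j\in\mathbb R^d$ is the sum of cluster $j$ and $n_j$ is its size.

Let $\mathcal F$ be the convex hull of these points. It is also the image of the fractional assignments in which every cluster has mass at least one [1, Section 2]. It is contained in
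$$\mathcal H=\Big\{Z:\ \sum_jz_j=0,\ \sum_jn_j=n,\ n_j\ge1\text{ for all }j\Big\}.$$
For $Z\in\mathcal H$, put
$$y_j(Z)=\frac{z_j}{n_j},\qquad G(Z)=\sum_j\frac{\|z_j\|^2}{n_j},\qquad G^*=\max_{\mathcal F}G .$$
A partition has cost $c_0-G(Z)$, where $c_0=\sum_i\|x_i\|^2$. Thus k-means maximizes the convex function $G$ over $\mathcal F$, and $G^*>0$ is the optimal between-cluster sum of squares.

For centers $Y$, let $L_Y(Z)=\sum_j\big(2\langle y_j,z_j\rangle-n_j\|y_j\|^2\big)$ and $h(Y)=\max_{\mathcal F}L_Y$. Completing the square gives
$$G(Z)-L_Y(Z)=\sum_jn_j\|y_j-y_j(Z)\|^2.\tag{2}$$
In particular, $L_Y$ is the linearization of $G$ at $Z$ when $Y=Y(Z):=(y_j(Z))_j$.

Let $E(Y)=\Phi(Y)-(c_0-G^*)\ge0$ be the excess cost of $Y$. Assign each data point to a nearest center, and let $p_j$ and $\bar x_j$ be the sizes and means of the resulting nonempty clusters. A partition into at most $k$ clusters costs at least $c_0-G^*$, and hence
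$$\sum_jp_j\|y_j-\bar x_j\|^2\le E(Y),\qquad \sum_jp_j\|\bar x_j\|^2\le G^*.\tag{3}$$

### 2.2 Relaxation and iterative scheme

We study Algorithm 1 of [1] with the fixed marginal constraint of [1, Section 4.1], which is part of our definition of $\mathcal H$. The initial polytope $P_0\subset\mathcal H$ is obtained by bounding every coordinate of every $z_j$ from below by its minimum over $\mathcal F$.

**Algorithm 1** (from [1]). For $t=1,2,\dots$:

1. Choose a maximizer $Z^t$ of $G$ over $P_{t-1}$, and set $Y^t=Y(Z^t)$.
2. Choose a partition $\hat Z^t$ that maximizes $L_{Y^t}$.
3. Set $P_t=P_{t-1}\cap\{L_{Y^t}\le h(Y^t)\}$ and $\gamma_t=G(Z^t)-\max_{s\le t}G(\hat Z^s)$.

Ties are broken arbitrarily. Let $N(\epsilon)$ be the first $t$ for which the gap satisfies $\gamma_t\le\epsilon G^*$. Then $G\le(1+\epsilon)G^*$ on $P_{N(\epsilon)-1}$.

Put $\delta_t=G^*-h(Y^t)$. Since $c_0-L_Y(Z)$ is the cost of serving the partition $Z$ from the centers $Y$, we have $E(Y^t)\le\delta_t$. Moreover, $h(Y^s)\le G(\hat Z^s)\le G^*\le G(Z^t)$. For $s<t$ the point $Z^t$ satisfies cut $s$, so (2) gives
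$$\sum_jn_j^t\|y_j^t-y_j^s\|^2\ \ge\ G(Z^t)-h(Y^s)\ \ge\ \max\{\gamma_t,\ \delta_s,\ G(Z^t)-G^*\}.\tag{4}$$

### 2.3 Valid inequalities and test points

A linear inequality is *valid* if it holds on $\mathcal F$. After eliminating $z_k$ and $n_k$, it reads
$$\ell(Z):=\sum_{j<k}\big(\langle v_j,z_j\rangle-\lambda_jn_j\big)\le\text{const}.\tag{5}$$
Given a partition $Z$ and $\eta>0$, its *test point* $\tilde Z\in\mathcal H$ is obtained by multiplying every $z_j$ by $1+\eta$. Thus $G(\tilde Z)=(1+\eta)^2G(Z)$. If $\tilde Z$ violates a valid inequality (5), then
$$\ell(Z')-\ell(Z)<\eta\sum_{j<k}\langle v_j,z_j\rangle\qquad\text{for all }Z'\in\mathcal F.\tag{6}$$
Taking $Z'=Z$ shows that some $v_j$ is then nonzero.

## 3 Rate of convergence

We first show that the center of a large cluster cannot move on its own.

**Lemma 3.1.** *Let $\delta>0$, and let $Y=(y,y_2,\dots,y_k)$ and $Y'=(y',y_2,\dots,y_k)$ have excess at most $\delta$. Suppose that $y$ is a nearest center in $Y$ for at least $n/k$ data points. Then $y$ is within $9k^2\sqrt{\delta/n}$ of one of $y',y_2,\dots,y_k$.*

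*Proof.* Put $\sigma=\sqrt{\delta/n}$ and $\Delta=\|y-y'\|$. We may assume that $\|y-y_j\|\ge8k^2\sigma$ for all $j\ge2$.

Partition the indices into $V_2,\dots,V_k$ according to a nearest center among $y_2,\dots,y_k$. For $i\in V_j$, let
$$\phi_i=\|x_i-y_j\|^2-\|x_i-y\|^2,\qquad \phi_i'=\|x_i-y_j\|^2-\|x_i-y'\|^2.$$
Let $C=\{i:\phi_i\ge0\}$, $C'=\{i:\phi'_i\ge0\}$ and $\chi=1_{C'}-1_C$. Then $|C|\ge n/k$, and
$$-\delta\le E(Y)-E(Y')=\sum_{i\in C}(\phi_i'-\phi_i)+\sum_{j\ge2}\sum_{i\in V_j}\chi_i\phi_i'.\tag{7}$$

The sets $C$ and $V_j\setminus C$ form a nearest center partition for $Y$, and the sets $C'$ and $V_j\setminus C'$ form one for $Y'$. By (3), in each of these clusters the displacements from the center sum to a vector of norm at most $\sqrt{n\delta}=n\sigma$. The first sum in (7) is therefore at most $2n\sigma\Delta-n\Delta^2/k$. Subtracting the two sums for center $y_j$ gives
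$$\Big\|\sum_{i\in V_j}\chi_i(x_i-y_j)\Big\|\le2n\sigma .$$

Fix $j\ge2$, and put $u=y-y_j$, $u'=y'-y_j$ and $\lambda=\|u'\|^2/\|u\|^2$. For $i\in V_j$, direct expansion gives
$$\phi_i'-\lambda\phi_i=2\langle x_i-y_j,\,u'-\lambda u\rangle,\qquad \|u'-\lambda u\|=\sqrt\lambda\,\Delta.$$
Since $\chi_i\phi_i\le0$ and $\sqrt\lambda\le1+\Delta/(8k^2\sigma)$, we obtain
$$\sum_{i\in V_j}\chi_i\phi_i'\le\sum_{i\in V_j}\chi_i(\phi_i'-\lambda\phi_i)\le4n\sigma\Delta+\frac{n\Delta^2}{2k^2}.$$
Inserting these bounds in (7) yields $\Delta^2\le2k\sigma^2+8k^2\sigma\Delta$, and hence $\Delta\le9k^2\sigma$. ∎

The main result on convergence is the following.

**Theorem 3.2.** *For every data set and $0<\epsilon\le1$,*
$$N(\epsilon)=O\big((\epsilon^{-d/2}\log n)^{k-1}+\log^kn\big).$$
*Moreover, for each fixed $\delta_0\in(0,1]$, only $O(\log^kn)$ iterations have $\delta_t\ge\delta_0G^*$. The constant in this second bound also depends on $\delta_0$.*

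*Proof.* Scale the data so that $G^*=1$. Each point can form a cluster by itself, so $\|x_i\|\le1$. On $P_0$ the coordinates of the $z_j$ then lie in $[-n,kn]$, and $G\le dk^3n^2$.

*Packing.* Fix $\Lambda\ge2$. Let $r(y)=\|y\|+\sqrt{\Lambda/n}$, and let $\nu$ be the measure on $\mathbb R^d$ with density $r^{-d}$. For $R\ge2$, the set $\{r\le R\sqrt{\Lambda/n}\}$ has measure $O(\log R)$.

An iteration with $G(Z^t)\le\Lambda$ satisfies $n_j^t\,r(y_j^t)^2\le4\Lambda$ for all $j$. For $\rho\le1/2$, associate with it the box
$$B_t=\{Y:\ \|y_j-y_j^t\|\le\rho\,r(y_j^t)\text{ for all }j\}.$$
On $B_t$ we have $\frac12\le r(y_j)/r(y_j^t)\le\frac32$, so $\nu^k(B_t)=\Omega(\rho^{kd})$.

If $B_s$ meets $B_t$, then $\|y_j^t-y_j^s\|\le4\rho\,r(y_j^t)$ for all $j$, and the left side of (4) is at most $64k\Lambda\rho^2$. Consider a set of such iterations in which every pair has left side at least $\zeta\Lambda$, where $\zeta\le1$. With $\rho^2=\zeta/(65k)$, their boxes are disjoint.

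All $n_j^t$ are at least $1$, and one is at least $n/k$. Every box therefore lies in
$$U=\big\{Y:\ \max_jr(y_j)\le3\sqrt\Lambda,\ \ \min_jr(y_j)\le3\sqrt{k\Lambda/n}\big\}.$$
Since $\nu^k(U)=O(\log^{k-1}n)$, the set contains $O(\zeta^{-kd/2}\log^{k-1}n)$ iterations.

*Coarse iterations.* For $\Lambda=4,8,\dots$, apply this bound to the iterations with $\Lambda/2<G(Z^t)\le\Lambda$. By (4) we may take $\zeta=1/4$. There are $O(\log n)$ relevant values of $\Lambda$, so $O(\log^kn)$ iterations have $G(Z^t)>2$. For those with $G(Z^t)\le2$ and $\delta_t\ge\delta_0$, take $\Lambda=2$ and $\zeta=\delta_0/2$. This proves the second assertion.

*Fine iterations.* Let $\Lambda=2$. Every $t<N(\epsilon)$ with $G(Z^t)\le2$ and $\delta_t<1$ belongs to one of the sets
$$\mathcal T_\delta=\{t<N(\epsilon):\ G(Z^t)\le2,\ \ \delta\le\max(\epsilon,\delta_t)<2\delta\},$$
where $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ and $\delta\le1$. By (4), the boxes of $\mathcal T_\delta$ are disjoint for $\rho^2=\delta/(130k)$.

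Let $t\in\mathcal T_\delta$, and let $p_j,\bar x_j$ be as in (3) for $Y^t$. Since $E(Y^t)\le2\delta\le2$, (3) gives $\sqrt{p_j}\,r(y_j^t)\le1+2\sqrt2<4$. Using the same partition for any $Y\in B_t$, we get
$$E(Y)\le E(Y^t)+\sum_jp_j\|y_j-\bar x_j\|^2\le3E(Y^t)+32k\rho^2\le7\delta.$$

It remains to measure $\{Y\in U:E(Y)\le7\delta\}$. Cover this set by $k$ parts, according to which center is nearest for at least $n/k$ points. In each part, fix the other $k-1$ centers. Lemma 3.1 confines the remaining center to $k$ balls of radius $O(\sqrt{\delta/n})$. The density of $\nu$ is at most $n^{d/2}$, so these balls have measure $O(\delta^{d/2})$. By Fubini's theorem, the whole set has measure $O(\delta^{d/2}\log^{k-1}n)$.

Hence $|\mathcal T_\delta|=O(\delta^{-(k-1)d/2}\log^{k-1}n)$. Summing this geometric series over $\delta$ completes the proof. ∎

## 4 A matching lower bound

In this section $\epsilon$ is sufficiently small in terms of $k$ and $d$, and $n\ge\epsilon^{-8k}$.

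### 4.1 The data set

Let $M=\lfloor\sqrt n\rfloor$ and $s_i=\sqrt i-\sqrt{i-1}$. The data set $X_n$ consists of the points
$$\pm s_ie_a,\qquad i=1,\dots,M,\quad a=1,\dots,d,$$
and $n-2dM$ copies of the origin. Here $e_1,\dots,e_d$ is the standard basis.

The $s_i$ decrease, and the first $m$ of them sum to $\sqrt m$. If cluster $j$ has $m_a$ nonzero points on axis $a$, it follows that $\|z_j\|^2\le\sum_am_a\le\min(n_j,dM)$. One cluster has at least $n/k$ points, so
$$G^*\le k-1+kdM/n\le(k-1)(1+\epsilon).\tag{8}$$

### 4.2 Near optimal partitions

Let $q=\lceil\epsilon^{-1/2}\rceil$ and $I=\{1+1/q,1+2/q,\dots,2\}$. Choose scales $\tau_1,\dots,\tau_{k-1}\in\{q,4q,16q,\dots\}$ such that, with $\tau_0=0$,
$$\tau_j\ge q^2\tau_{j-1},\qquad4\tau_{k-1}^2\le M.$$
On the scale of $\log_4\tau$, the available range has length $\frac14\log_4n-O(1)$. The lower limit and the required gaps use at most $2k\log_4q+O(1)\le\frac18\log_4n+O(1)$ of it. There are therefore $\Omega(\log^{k-1}n)$ choices of $\tau$.

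For $\theta=(\theta_1,\dots,\theta_{k-1})\in(I^d)^{k-1}$, define a partition $Z^{\tau,\theta}$ as follows. Cluster $j<k$ consists of the points $s_ie_a$ with
$$4\tau_{j-1}^2<i\le(\tau_j\theta_{ja})^2,\qquad a=1,\dots,d,$$
and cluster $k$ contains all other points. The numbers $\tau_j\theta_{ja}$ are integers. With $\beta_j=2\tau_{j-1}/\tau_j\le2\epsilon$, we get
$$z_{ja}=\tau_j(\theta_{ja}-\beta_j),\qquad n_j=\tau_j^2\sum_a(\theta_{ja}^2-\beta_j^2).\tag{9}$$
In particular, $\|z_j\|^2/n_j\ge(1-\beta_j)/(1+\beta_j)\ge1-4\epsilon$. We record these facts in a proposition.

**Proposition 4.1.** *There are $\Omega\big((\epsilon^{-d/2}\log n)^{k-1}\big)$ pairs $(\tau,\theta)$. Each partition $Z=Z^{\tau,\theta}$ has $G(Z)\ge(k-1)(1-4\epsilon)$ and $n_k\ge n/2$. For $j<k$, it satisfies*
$$n_j\ge\tau_j^2/2,\qquad \tau_j\,y_j(Z)=\theta_j/\|\theta_j\|^2+O(\epsilon).$$

The vector $\theta_j/\|\theta_j\|^2$ has coordinates in $[1/(4d),1]$ and norm in $[1/(2\sqrt d),1/\sqrt d]$. Distinct scales differ by a factor of at least $4$. This gives the following fact.

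**(S)** For each $y\in\mathbb R^d$, there is at most one scale $\tau_j$ for which $\tau_jy$ is within $1/(10\sqrt d)$ of a vector $\theta_j/\|\theta_j\|^2$ with $\theta_j\in I^d$.

### 4.3 Counting the cuts

Form the test points $\tilde Z^{\tau,\theta}$ with $\eta=4\epsilon$. Since $(1+4\epsilon)^2(1-4\epsilon)>(1+\epsilon)^2$, it follows from (8) that they all have $G>(1+\epsilon)G^*$. The algorithm must remove every one of them.

**Lemma 4.2.** *Fix $\tau$, a valid inequality (5) and a constant $c>0$. Let $A=\max_{j,a}\tau_j|v_{ja}|$, and let $(j,a)$ satisfy $\tau_j|v_{ja}|\ge cA$. Among the test points $\tilde Z^{\tau,\theta}$ that violate the inequality, $\theta_{ja}$ takes $O(1)$ values. The constant also depends on $c$.*

*Proof.* We may assume $A>0$. By (9), the dependence of $\ell(Z^{\tau,\theta})$ on $u=\theta_{ja}$ is through the additive term
$$\psi(u)=\alpha u+\alpha'u^2,\qquad\alpha=\tau_jv_{ja},\quad\alpha'=-\lambda_j\tau_j^2.$$
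The right side of (6) is $O(\epsilon A)=O(|\alpha|/q^2)$. A violation therefore forces $\psi(\theta_{ja})$ to be within $O(|\alpha|/q^2)$ of $\max_I\psi$.

If $|\alpha'|\le|\alpha|/8$, then $|\psi'|\ge|\alpha|/2$ on $[1,2]$, and $\theta_{ja}$ is confined to an interval of length $O(1/q^2)$. Otherwise, completing the square confines it to two intervals of length $O(1/q)$. In both cases $O(1)$ points of $I$ remain. ∎

**Theorem 4.3.** *Let $\epsilon$ be sufficiently small and $\epsilon^{-8k}\le n\le\exp(\epsilon^{-1/(3k)})$. On $X_n$, every run of Algorithm 1 has*
$$N(\epsilon)=\Omega\big((\epsilon^{-d/2}\log n)^{k-1}\big).$$
*In this range, the worst case over data sets of $n$ points is thus $\Theta\big((\epsilon^{-d/2}\log n)^{k-1}\big)$.*

*Proof.* Let $\delta_0$ be a small constant, and assume $\epsilon\le\delta_0$. By Theorem 3.2, the initial inequalities and the cuts with $\delta_t\ge\delta_0G^*$ number $O(\log^kn)=O(\epsilon^{-1/3})$. Apply Lemma 4.2, for each $\tau$, to a pair $(j,a)$ that attains $A$. It shows that each of these inequalities removes a fraction $O(1/q)$ of the test points. Together they remove a fraction $O(\epsilon^{1/6})$, which is less than one half.

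Now suppose that a cut with $\delta_t<\delta_0G^*$ removes the test point of $Z=Z^{\tau,\theta}$. By (2),
$$\sum_jn_j\|y_j^t-(1+4\epsilon)y_j(Z)\|^2<(1+4\epsilon)^2G^*-h(Y^t)=O(\delta_0).$$
As $n_k\ge n/2$ and $n_k\|y_k(Z)\|^2\le G^*$, this gives $\|y_k^t\|=O(n^{-1/2})$. Hence $\tau_j\|y_k^t\|=O(n^{-1/4})$. In the form (5), the cut has $v_j=2(y_j^t-y_k^t)$, so Proposition 4.1 yields
$$\tau_jv_j/2=\theta_j/\|\theta_j\|^2+O(\sqrt{\delta_0}),\qquad j<k.$$

For $\delta_0$ small enough, (S) shows that the cut determines $\tau$. Also, all the numbers $\tau_jv_{ja}$ lie in $[1/(4d),3]$. Lemma 4.2 then applies to every pair $(j,a)$, so the cut removes $O(1)$ test points. Cuts of this kind must remove at least half of the test points, which proves the lower bound.

The upper bound is Theorem 3.2, whose first term dominates in the stated range. ∎

## 5 Limits of accelerating methods

We now allow methods other than Algorithm 1, as long as they use polyhedral relaxations in the variables $Z$.

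### 5.1 Branching and integer constraints

A branching method that certifies the gap $\epsilon G^*$ ends with a family of polytopes in $\mathcal H$, namely its leaves, including the pruned ones. On each of them $G\le(1+\epsilon)G^*$. Their union contains every partition in at least one labeling of the clusters. We call any family with these two properties an *$\epsilon$-cover*. This allows arbitrary hyperplane branching, integer rounding and symmetry breaking.

Each polytope is given by linear constraints in $D$ variables. The *multiplicity* of an extreme point is its number of bases, that is, sets of $D$ linearly independent constraints active at it. A nondegenerate extreme point has multiplicity one.

**Theorem 5.1.** *Let $\epsilon$ be sufficiently small and $n\ge\epsilon^{-8k}$. Every $\epsilon$-cover for $X_n$ has $\Omega\big((\epsilon^{-d/2}\log n)^{k-1}\big)$ extreme points in total, counted with multiplicity. An $\epsilon$-cover by simplices has at least this order of simplices.*

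*Proof.* Consider a simplex with vertices $V_l\in\mathcal H$ on which $G\le(1+\epsilon)G^*$. Suppose that it contains $Z=Z^{\tau,\theta}$, say as the convex combination $\sum_l\mu_lV_l$. Averaging (2) with $Y=Y(Z)$ gives
$$\sum_l\mu_l\sum_jn_j(V_l)\|y_j(V_l)-y_j(Z)\|^2=\sum_l\mu_lG(V_l)-G(Z)=O(\epsilon).$$
For each $j<k$, some $l$ has $\mu_ln_j(V_l)\ge n_j(Z)/(D+1)$. For that $l$, Proposition 4.1 gives
$$\tau_j\,y_j(V_l)=\theta_j/\|\theta_j\|^2+O(1/q).$$

By (S), the vertex $V_l$ determines $\tau_j$. The map $u\mapsto u/\|u\|^2$ is bi-Lipschitz on $[1,2]^d$, so the vertex also leaves only $O(1)$ choices of $\theta_j$. The simplex therefore contains $O(1)$ of the partitions $Z^{\tau,\theta}$, even if all $k!$ labelings are allowed. This proves the claim for simplices.

For a general polytope $Q$, the barycentric subdivision has one maximal simplex for each maximal chain of faces $F_0\subset\dots\subset F_e=Q$. Choose $D-e$ independent constraints active on $Q$, and for each $i\ge1$ a constraint active on $F_{i-1}$ but not on $F_i$. These form an ordered basis at $F_0$, which determines the chain. Hence there are at most $D!$ simplices per basis. ∎

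### 5.2 Arbitrary cuts and symmetry breaking

The centroid constraints, tight constraints and least squares cuts of [1] are all valid inequalities. To treat every such inequality, we place $k-1$ clusters close together while keeping $d$ degrees of freedom for each. The following lemma provides the geometry.

**Lemma 5.2.** *For every $d\ge1$ there is a set $B$ of $2^{\lfloor d/2\rfloor}$ nonzero vectors in $\mathbb R^d$ such that:*

*(i) $\langle b,b'\rangle>\frac34\|b'\|^2$ for all $b,b'\in B$.*

*(ii) For each $b\in B$ there is an orthonormal basis $f_1,\dots,f_d$ with $\langle f_a,b-b'\rangle>0$ for all $a$ and all $b'\in B\cup\{0\}$ other than $b$.*

*Proof.* For $d=1$ take $\{1\}$. For $d=2$ take $\{(1,\pm\frac14)\}$. Here (ii) holds because $(1,\frac14)$ and $(0,\frac12)$ form an acute angle, and by symmetry.

Given $B\subset\mathbb R^d$, choose unit vectors $\varphi_b\in\mathbb R^2$ such that all $\pm\varphi_b$ are distinct. Let $B^+=\{(b,\pm r\varphi_b):b\in B\}\subset\mathbb R^{d+2}$. Property (i) persists for small $r>0$.

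Consider $p=(b,r\varphi)\in B^+$, and let $f_1,\dots,f_d$ be the basis for $b$. Let $\varphi^\perp$ be a unit vector orthogonal to $\varphi$. Complete $g_0=(0,\varphi)$ to an orthonormal basis by taking as $g_1,\dots,g_{d+1}$ the vectors $(f_1,\pm\varphi^\perp)/\sqrt2$ and $(f_a,0)$, $a\ge2$.

Let $p'\in B^+\cup\{0\}$ differ from $p$. Then $\langle g_0,p-p'\rangle>0$. For small $r$, also $\langle g_a,p-p'\rangle>0$ for $a\ge1$, unless $p'=(b,-r\varphi)$. In that case $p-p'=2rg_0$.

Rotate the basis by $e^{sR}$, where $R$ is the skew-symmetric map with $Rg_a=g_0$ for $a\ge1$ and $Rg_0=-\sum_{a\ge1}g_a$. For small $s>0$ the strict inequalities persist, and $\langle e^{sR}g_a,g_0\rangle=s+O(s^2)>0$ for $a\ge1$. Thus $B^+$ satisfies (ii). ∎

**Theorem 5.3.** *Let $2\le k\le2^{\lfloor d/2\rfloor}+1$, let $\epsilon$ be sufficiently small, and let $n\ge\epsilon^{-3/2}$. There is a data set of $n$ points for which every system of valid inequalities that forces $G\le(1+\epsilon)G^*$ on $\mathcal H$ has $\Omega(\epsilon^{-(k-1)d/2})$ members. The same holds if symmetry breaking replaces $\mathcal H$ by a subset containing a relabeling of each of its points.*

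*Proof.* Let $\rho>0$ be a small constant. We choose it before $\epsilon$, and until the final count no implicit constant depends on it. Put $q=\lceil\epsilon^{-1/2}\rceil$ and $K=\lfloor\rho q\rfloor$, and assume $K\ge2$.

*The data.* Take distinct $b_1,\dots,b_{k-1}$ from Lemma 5.2, with bases $(f_{ja})_a$. Put
$$u_j=\frac{2b_j}{\|b_j\|^2},\qquad \kappa_j=\sqrt q\,\|u_j\|,\qquad m_{ja}=q\,\frac{\langle u_j,f_{ja}\rangle^2}{\|u_j\|^2},\qquad \xi_{ja}=\frac{f_{ja}}{\langle f_{ja},b_j\rangle}.$$
Then $m_{ja}=\Theta(q)$ and $\sum_am_{ja}=q$. Also $\kappa_j\sqrt{m_{ja}}=q\langle u_j,f_{ja}\rangle$ and $\kappa_j/(2\sqrt{m_{ja}})=\|\xi_{ja}\|$.

The data contain $q$ copies of each $u_j$. For each $(j,a)$ they also contain a *chain* of points
$$x_{jai}=\kappa_j\Big(\sqrt{m_{ja}+i}-\sqrt{m_{ja}+i-1}\Big)f_{ja},\qquad i=1,\dots,K.$$
These satisfy
$$x_{jai}=\xi_{ja}+O(\rho),\qquad \|x_{jai}\|-\|x_{ja,i+1}\|=\Omega(1/q).\tag{10}$$
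The remaining points, at least $n/2$ of them, are placed at the position $o$ that centers the data. Thus $\|o\|=O(q/n)=O(\epsilon)$.

*The optimal value.* The centers $u_1,\dots,u_{k-1},o$ have cost $O(\rho q)$, and each carries at least $q$ data points. After relabeling, the centroids of an optimal partition are therefore within $O(\sqrt\rho)$ of $u_1,\dots,u_{k-1},0$. An optimal partition assigns every point to a nearest centroid. So the copies of $u_j$ are in cluster $j$, and those of $o$ are in cluster $k$.

Next,
$$\|\xi_{ja}-u_l\|^2-\|\xi_{ja}\|^2=\|u_l\|^2\big(1-\langle\xi_{ja},b_l\rangle\big).$$
This vanishes for $l=j$ and is positive for $l\ne j$, by (ii). For small $\rho$, each point of chain $(j,a)$ thus belongs to cluster $j$ or cluster $k$.

Suppose that cluster $j$ takes $\omega_{ja}$ points of chain $(j,a)$. Then
$$n_j=\sum_a(m_{ja}+\omega_{ja}),\qquad 0<\langle z_j,f_{ja}\rangle\le\kappa_j\sqrt{m_{ja}+\omega_{ja}},$$
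with equality on the right if it takes the first $\omega_{ja}$ points. Hence $\|z_j\|^2/n_j\le\kappa_j^2$. Since $z_k=-\sum_{j<k}z_j$, cluster $k$ contributes $O(q^2/n)=O(\epsilon q)$. With $G_0=\sum_{j<k}\kappa_j^2=\Theta(q)$, we conclude that $G^*\le(1+O(\epsilon))G_0$.

For $\omega\in\{1,\dots,K-1\}^{(k-1)d}$, let $Z^\omega$ be the partition of this form in which cluster $j$ takes the first $\omega_{ja}$ points of each of its chains. Then $G(Z^\omega)\ge G_0$. If $\eta$ is a sufficiently large constant times $\epsilon$, all the test points $\tilde Z^\omega$ have $G>(1+\epsilon)G^*$.

*A violated cut involves every chain.* Suppose that a valid inequality (5) is violated by $\tilde Z^\omega$. Normalize it so that $\max_j\|v_j\|=1$. The right side of (6) is then $O(1/q)$.

Put $w_j(x)=\langle v_j,x\rangle-\lambda_j$ for $j<k$, and $w_k=0$. Moving a point $x$ from cluster $j$ to cluster $l$ changes $\ell$ by $w_l(x)-w_j(x)$. By (6),
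$$w_l(x)\le w_j(x)+O(1/q)\qquad\text{for all }l\text{ and all }x\text{ in cluster }j\text{ of }Z^\omega.\tag{11}$$

The first point of chain $(j,a)$ is in cluster $j$, and the last is in cluster $k$. By (10) and (11), $w_j(\xi_{ja})=O(\rho)$ for all $a$. This says that
$$v_j=\lambda_jb_j+O(\rho).\tag{12}$$
In particular $w_j(u_j)=\lambda_j+O(\rho)$, and (11) with $l=k$ gives $\lambda_j\ge-O(\rho)$.

Choose $l$ with $\|v_l\|=1$. By (12), $\lambda_l$ is bounded below by a positive constant. Property (i) gives $\langle b_l,u_j\rangle>3/2$, so $w_l(u_j)\ge\lambda_l/2-O(\rho)$. Applying (11) at $u_j$, we find $\lambda_j\ge\lambda_l/2-O(\rho)$ for every $j<k$. By (12) and (ii), all the slopes $\langle v_j,f_{ja}\rangle$ are therefore bounded below by a positive constant.

*Counting.* By (10), the sequence $\psi_{ja}(m)=\sum_{i\le m}w_j(x_{jai})$ now has second differences at most $-c/q$ for a constant $c>0$. By (6), every violating $\omega$ has $\psi_{ja}(\omega_{ja})$ within $O(1/q)$ of the maximum of $\psi_{ja}$.

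If two indices at distance $g\ge2$ have this property, the value at a middle index exceeds the smaller of their values by $\Omega(g^2/q)$. Hence $g=O(1)$. One inequality thus removes $O(1)$ of the $(K-1)^{(k-1)d}$ test points, which proves the bound.

Finally, suppose that a system works under symmetry breaking. Adding all relabelings of its inequalities gives a valid system, at most $k!$ times larger, that works on all of $\mathcal H$. ∎

**Remark.** In this example the optimal cost is $O(\rho q)\le G^*$. The bound therefore also holds when the gap is measured relative to the optimal cost. Taking $\epsilon=n^{-2/3}$ shows that, for the same $k$ and $d$, closing the gap exactly can require $\Omega(n^{(k-1)d/3})$ valid cuts.

### 5.3 Better cuts on the line

For $d=1$, Theorem 4.3 gives the exponent $(k-1)/2$ for Algorithm 1. Other cuts reduce it to $1/2$. The proof combines majorization with the standard approximation of a concave function by tangents [13].

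**Proposition 5.4.** *Let $d=1$ and $0<\epsilon\le1$. For every data set there are $O(\epsilon^{-1/2}\log n)$ valid inequalities that force $G\le(1+\epsilon)G^*$ on $\mathcal H$.*

*Proof.* Let $S(m)$ be the sum of the $m$ largest data points, interpolated linearly on $[0,n]$. It is concave, vanishes at both ends, and is positive between them. On an interval $[m,m']\subset[1,n/2]$ with $m'\le2m$, concavity gives $S\ge S(m)/2$ and $|S'|\le S(m)/m$.

Let $q=\lceil\sqrt{6/\epsilon}\,\rceil$. Divide the interval into $O(q)$ pieces of length at most $m/q$, inside each of which $S'$ varies by at most $S(m)/(mq)$. One tangent per piece has error at most $S(m)/q^2\le\epsilon S/3$. Treat $[n/2,n-1]$ symmetrically. We obtain $O(q\log n)$ tangents whose minimum $\tilde S$ satisfies $S\le\tilde S\le(1+\epsilon/3)S$ on $[1,n-1]$.

For each nonempty proper subset $J$ of the clusters, impose
$$\sum_{j\in J}z_j\le\tilde S\Big(\sum_{j\in J}n_j\Big).$$
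This amounts to $O(q\log n)$ valid linear inequalities.

Let $Z\in\mathcal H$ satisfy them, and order the clusters so that $y_j=y_j(Z)$ is nonincreasing. Put $z_j'=S(n_1+\dots+n_j)-S(n_1+\dots+n_{j-1})$. The point $Z'=(z_j',n_j)_j$ comes from a fractional assignment, so it lies in $\mathcal F$. Summation by parts and the Cauchy–Schwarz inequality give
$$G(Z)=\sum_{j<k}(y_j-y_{j+1})(z_1+\dots+z_j)\le\Big(1+\frac\epsilon3\Big)\sum_jy_jz_j'\le\Big(1+\frac\epsilon3\Big)\sqrt{G(Z)G(Z')}.$$
Thus $G(Z)\le(1+\epsilon/3)^2G^*\le(1+\epsilon)G^*$. ∎

## 6 Discussion

In the range of Theorem 4.3, the worst-case behavior of the algorithm of [1] is governed by the number $(k-1)d$, which is smaller than the dimension of its relaxation. For $k\le2^{\lfloor d/2\rfloor}+1$, no choice of valid cuts gives a smaller exponent of $1/\epsilon$. This includes $k=2$ in every dimension and $k=3$ for $d\ge2$.

The examples have one very large cluster and many near optimal partitions, so balanced or well separated data may be much easier. The lower bounds also do not cover nonlinear relaxations or formulations with additional variables.

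The optimal number of arbitrary cuts remains open for $d\ge2$ and larger $k$. Property (ii) of Lemma 5.2 makes every angle in $B$ acute, so the Danzer–Grünbaum theorem [14] limits our construction to $k\le2^d+1$. It would be interesting to know whether, beyond such a threshold, better cuts exist in every dimension, as they do on the line.
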